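# Asymmetry of Losses from Univariate Base Functions, One Class at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss that resists label noise should have the same optimal prediction under clean and corrupted labels. Hu and Ma established this property, called asymmetry, for two families of losses built from univariate base functions: Target Separation and Binary Reduction. Their analysis passes through lemmas on transfers of probability mass between classes. We give direct proofs that need no such lemmas. For Binary Reduction, the main result, we split the noisy risk into one term per non-target class and show that the correct one-hot vector minimizes every term. The argument uses the derivative condition only for the $K-1$ pairs containing the dominant class, so it also strengthens the theorem. For Target Separation, one application of the mean value theorem suffices. The accompanying symmetry theorems are proved as well.

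## 1 Introduction

Classifiers are often trained on labels that are partly wrong. The loss at a given input is then a weighted average over all the labels that the input might receive. Zhou et al. [2] call a loss *asymmetric* if this average and the loss of the most likely label have the same minimizer. When the true label is the most likely one, the noise leaves the optimal prediction unchanged.

Hu and Ma [1] introduced two ways to build a multiclass loss from a function of one variable, and gave a derivative criterion for the asymmetry of each. We take their criterion for Binary Reduction [1, Theorem 4.5] as the main theorem. It is the harder of the two, because the loss couples every pair of classes and is generally discontinuous where two probabilities vanish.

Their route has two steps. The first sorts the weights and shows, for every tail of the sorted list, that moving the mass of that tail to the top class does not increase the risk [1, Lemma 4.2]. It assumes a transfer inequality for every pair of classes. The second step shows that this inequality is equivalent to a derivative condition [1, Lemma 4.3].

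It is unnecessary to follow the risk through these transfers. After a constant is subtracted, all pairwise losses are nonnegative, and at the correct one-hot vector each non-target class contributes a single term. At any other prediction, one or two terms belonging to that class already cost at least as much. The remaining terms can be discarded. This paper contributes the following.

- A proof of the Binary Reduction theorem from one identity and two one-line estimates. It uses no ordering of the weights, no intermediate prediction vectors and no auxiliary lemma.
- A weaker hypothesis, with no condition on pairs of non-target classes. Under symmetric noise with at least three classes, the original hypothesis admits only symmetric binary losses. The new one admits non-symmetric losses too.
- Short proofs of the other four theorems of [1], including the asymmetry criterion for Target Separation.

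Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 states and discusses the results. The Appendix contains all proofs, with the main one in Appendix D.

## 2 Related Work

Symmetric losses, whose sum over all labels is constant, are the classical noise-tolerant losses. Ghosh et al. [3] analyzed them in the multiclass setting. Their treatment of class-dependent noise compares each non-target loss with its value at the clean optimum, and our class-by-class comparison is in the same spirit.

Zhou et al. [2] introduced asymmetric losses. For losses of the form $h(u_i)$, they gave a sufficient condition in terms of mass transfers between two coordinates. Wang et al. [4, Theorem 3] gave a condition on the ratio between the largest and smallest values of $|h'|$. This is essentially the case $a=0$ of the Target Separation criterion. Our proof of that criterion is a modest shortening of the transfer argument, in which all transfers are made at once. The symmetric case of Target Separation is closely related to the symmetrization studied by Lemire Paquin et al. [5].

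For softmax outputs, $u_i/(u_i+u_j)$ depends only on the difference of two logits. On the open simplex, binary-reduced losses are therefore pairwise-comparison losses in the sense of Zhang [6]. Ishida et al. [7, Theorem 2] showed, for complementary labels, that a symmetric binary loss gives a pairwise-comparison loss with constant sum. We use the same pairing of terms in one direction of Theorem 4.3.

The two constructions and the original theorems are due to Hu and Ma [1]. We know of no other proof of their Binary Reduction criterion. The text of [1] available to us does not include its appendix, so our comparison is with the chain of lemmas in its main text.

## 3 Preliminaries

### 3.1 Problem Definition

There are $K\ge2$ classes. A prediction is a point of the closed simplex
$$
\mathcal U=\Big\{\mathbf u\in[0,1]^K:\sum_i u_i=1\Big\},
$$
whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. A loss assigns a real number $\mathcal L(\mathbf u,i)$ to a prediction $\mathbf u$ and a label $i$.

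Fix an input with true class $t$, and let $w_i$ be the probability that its observed label is $i$. We assume throughout that
$$
w_i\ge0,\qquad \sum_iw_i=1,\qquad w_t>w_j\quad\text{for all }j\ne t.
$$
The normalization is implicit in the factors $1-w_i$ of [1, Theorem 4.2]. It plays no role for Binary Reduction.

### 3.2 Noise Risk

At this input, the clean risk is $\mathcal L(\mathbf u,t)$ and the noisy risk is
$$
\Phi(\mathbf u)=\sum_{i=1}^K w_i\,\mathcal L(\mathbf u,i).
$$
The risks of a classifier are the expectations of these quantities over the input. If the true one-hot vector minimizes both quantities at every input, then the classifier that outputs it minimizes both risks. It therefore suffices to study one input.

### 3.3 Symmetric and Asymmetric Losses

**Definition 3.1 (Symmetric Loss).** A loss is symmetric if $\sum_i\mathcal L(\mathbf u,i)$ does not depend on $\mathbf u$. For a binary loss $l$, this means that $l(p,1-p)+l(1-p,p)$ does not depend on $p$.

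**Definition 3.2 (Asymmetric Loss).** A loss is asymmetric for the given weights if
$$
\arg\min_{\mathbf u\in\mathcal U}\Phi(\mathbf u)=\arg\min_{\mathbf u\in\mathcal U}\mathcal L(\mathbf u,t)=\{\mathbf e_t\}.
$$

Hu and Ma work under the standing assumption that the clean and noisy minimizers are unique [1, Section 3.2]. Under that assumption, asymmetry is exactly the statement
$$
\Phi(\mathbf u)\ge\Phi(\mathbf e_t)\quad\text{and}\quad \mathcal L(\mathbf u,t)\ge\mathcal L(\mathbf e_t,t)\qquad\text{for all }\mathbf u\in\mathcal U. \tag{1}
$$
We prove (1) without assuming uniqueness. Section 4.4 shows that strict derivative inequalities imply uniqueness, and that the non-strict inequalities of [1] do not.

## 4 Methodology

### 4.1 Method Overview

For both constructions, we write $\Phi(\mathbf u)-\Phi(\mathbf e_t)$ as a sum of $K-1$ nonnegative terms, one for each $j\ne t$. For Target Separation these terms come from the mean value theorem. For Binary Reduction they come from regrouping the definition. Theorems 4.1–4.5 carry the numbers of their counterparts in [1].

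### 4.2 Target Separation

**Definition 4.1 (Target-Separated Loss [1]).** Given a base loss $L$ and a constant $a\ge0$, set
$$
\mathcal L(\mathbf u,i)=L(\mathbf u,i)-a\sum_{j\ne i}L(\mathbf u,j).
$$

One value of $a$ makes the base losses cancel in the sum over labels.

**Theorem 4.1.** The choice $a=1/(K-1)$ makes $\mathcal L$ symmetric for every base loss $L$.

In the noisy risk, $L(\mathbf u,i)$ has the coefficient $c_i=w_i-a(1-w_i)$. The asymmetry criterion compares derivatives weighted by these coefficients.

**Theorem 4.2.** Let $L(\mathbf u,i)=h(u_i)$, where $h$ is differentiable and nonincreasing on $[0,1]$. Suppose that
$$
c_t\,h'(x)\le c_j\,h'(y)\qquad\text{for all } j\ne t\text{ and }x,y\in[0,1]. \tag{2}
$$
Then (1) holds, so $\mathcal L$ is asymmetric in the setting of [1].

Condition (2) is the hypothesis of [1] multiplied by $-1$. The proof uses it only for $x+y\le1$, and it does not depend on the signs of the $c_i$.

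### 4.3 Binary Reduction

**Definition 4.2 (Binary-Reduced Loss [1]).** Given a real-valued loss $l$ on the binary simplex and a constant $\xi$, set
$$
\mathcal L(\mathbf u,i)=\frac1{K-1}\sum_{j\ne i}\ell(u_i,u_j),\qquad
\ell(x,y)=\begin{cases} l\big(\frac{x}{x+y},\frac{y}{x+y}\big), & x+y>0,\\[2pt] \xi, & x=y=0.\end{cases}
$$
The associated base function is $g(p)=l(p,1-p)-l(\frac12,\frac12)$.

The next two results describe symmetry.

**Theorem 4.3.** When $\xi=l(\frac12,\frac12)$, symmetry of $\mathcal L$ is equivalent to symmetry of $l$.

**Theorem 4.4.** Symmetry of $l$ is equivalent to the identity $g(p)+g(1-p)=0$ on $[0,1]$.

For asymmetry, Hu and Ma assume that $\xi=l(1,0)=\inf l$, that $l(0,1)=\sup l$, and that $g$ is differentiable with
$$
w_i\,g'(p)\le w_j\,g'(1-p)\qquad\text{for all }p\in[0,1]\text{ and all } i\ne j\text{ with }w_i\ge w_j. \tag{3}
$$
We need only the pairs with $i=t$. The two-class risk of such a pair is
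$$
F_j(p)=w_t\,l(p,1-p)+w_j\,l(1-p,p).
$$

**Theorem 4.5 (Main Theorem).** Let $\xi=l(1,0)=\inf l$. Suppose that $g$ is differentiable on $[0,1]$ and
$$
w_t\,g'(p)\le w_j\,g'(1-p)\qquad\text{for all }p\in[0,1]\text{ and all }j\ne t. \tag{4}
$$
Then (1) holds, so $\mathcal L$ is asymmetric in the setting of [1]. More generally, differentiability and (4) may be replaced by the assumption that every $F_j$, $j\ne t$, attains its minimum at $p=1$.

Since (3) implies (4), this contains the criterion of [1, Theorem 4.5]. In the proof, class $j$ is assigned its own loss together with the term of the target's loss that compares $t$ with $j$. If $u_j>0$, the comparison between $t$ and $j$ gives the required lower bound. If $u_j=0$, the comparison between $j$ and any class of positive probability gives it. Predictions with $u_t=0$ need no separate treatment.

The theorem in [1] also restates its hypothesis as a bound on a ratio. The next result recovers that form and gives its analogue for (4).

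**Proposition 4.1.** Let $g$ be differentiable, and suppose that $w_*=\max_{j\ne t}w_j>0$. Consider the following requirements, for all $p\in[0,1]$:

1. $g'(p)\le0$;
2. $g'(1-p)=0$ whenever $g'(p)=0$;
3. $g'(1-p)/g'(p)\le\rho$ whenever $g'(p)<0$.

With $\rho=\min\{w_i/w_j: i\ne j,\ w_i\ge w_j>0\}$, they are together equivalent to (3). With $\rho=w_t/w_*$, they are together equivalent to (4).

In the remaining case $w_*=0$, both (3) and (4) simply say that $g'\le0$.

### 4.4 Uniqueness of the Minimizer

The class-by-class estimates also show when the uniqueness assumption is unnecessary.

**Corollary 4.1.** If all the inequalities (2) in Theorem 4.2, or all the inequalities (4) in Theorem 4.5, are strict, then $\mathbf e_t$ is the only minimizer of $\Phi$ and the only minimizer of $\mathcal L(\cdot,t)$.

With non-strict inequalities, the assumption cannot be dropped. Take $K=2$ and $(w_1,w_2)=(\frac23,\frac13)$. Let $\varphi(1)=0$, and let $\varphi'$ equal $-2$ on $[0,\frac14]$, equal $-1$ on $[\frac34,1]$, and interpolate linearly in between.

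The loss $\mathcal L(\mathbf u,i)=\varphi(u_i)$ is target-separated with $a=0$. It is also binary-reduced, with $l(p,1-p)=\varphi(p)$ and $\xi=0$. Since $\varphi$ is decreasing and $2\varphi'(x)\le-2\le\varphi'(y)$, the endpoint conditions and (2)–(4) all hold. However,
$$
3\Phi(p,1-p)=2\varphi(p)+\varphi(1-p)
$$
is constant on $[\frac34,1]$, so the noisy minimizer is not unique.

### 4.5 Instantiation of Robust Functions

The difference between (3) and (4) matters under symmetric noise, where $w_t=1-\eta$ and $w_j=\eta/(K-1)$ for $j\ne t$. Let $K\ge3$ and $0<\eta<1-1/K$. Applying (3) at $p$ and at $1-p$ to two equal weights gives $g'(p)=g'(1-p)$. Thus (3) forces $l$ to be symmetric. Condition (4) allows the derivative ratio to be as large as $(K-1)(1-\eta)/\eta$.

For example, take the exponential base derivative of [1], $g'(p)=\alpha e^{\beta(p-\gamma)^2}$ with $\alpha<0$. Then
$$
\frac{g'(1-p)}{g'(p)}=e^{\beta(1-2\gamma)(1-2p)}.
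$$
By Proposition 4.1, condition (4) holds exactly when $|\beta(1-2\gamma)|\le\log(w_t/w_*)$. For ten classes and $\eta=0.8$, this allows $|\beta(1-2\gamma)|\le\log(9/4)$, whereas (3) requires $\beta(1-2\gamma)=0$.

Property (1) is preserved by nonnegative linear combinations. It therefore holds for the combined losses $\lambda\mathcal L_{TS}+\mu\mathcal L_{BR}$ of [1] whenever $\lambda,\mu\ge0$ and the two components satisfy Theorems 4.2 and 4.5.

## 5 Conclusion

Both asymmetry theorems of Hu and Ma follow from a direct comparison with the correct one-hot vector, made separately for each non-target class. For Binary Reduction, this removes the transfer lemmas and all hypotheses on pairs of non-target classes. As in [1], the results concern risk minimizers on the closed simplex. We make no claim about the dynamics of training.

## Appendix

### A. Proof of Theorem 4.1

Summing over labels gives $\sum_i\mathcal L(\mathbf u,i)=\big(1-(K-1)a\big)\sum_iL(\mathbf u,i)=0$. ∎

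### B. Proof of Theorem 4.2

Since $h$ is nonincreasing and $a\ge0$, every term of $\mathcal L(\mathbf u,t)=h(u_t)-a\sum_{j\ne t}h(u_j)$ is smallest at $\mathbf e_t$.

Next, $\Phi(\mathbf u)=\sum_ic_ih(u_i)$ and $\mathbf u-\mathbf e_t=\sum_{j\ne t}u_j(\mathbf e_j-\mathbf e_t)$. By the mean value theorem, some point $\mathbf v$ on the segment from $\mathbf e_t$ to $\mathbf u$ satisfies
$$
\Phi(\mathbf u)-\Phi(\mathbf e_t)=\sum_{j\ne t}u_j\big[c_jh'(v_j)-c_th'(v_t)\big]. \tag{5}
$$
Each bracket is nonnegative by (2). ∎

### C. Proof of Theorems 4.3 and 4.4

Put $G(p)=g(p)+g(1-p)$. By definition, $l$ is symmetric exactly when $G$ is constant. Since $G(\frac12)=0$, this proves Theorem 4.4.

Now let $\xi=l(\frac12,\frac12)$. Combining the two terms of each unordered pair gives
$$
(K-1)\Big(\sum_i\mathcal L(\mathbf u,i)-K\xi\Big)=\sum_{\substack{i<j\\u_i+u_j>0}}G\Big(\frac{u_i}{u_i+u_j}\Big).
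$$
If $l$ is symmetric, the right side vanishes, so $\mathcal L$ is symmetric. Conversely, for $p\in[0,1]$, take $\mathbf u$ proportional to $(p,1-p,\dots,1-p)$. The right side is then $(K-1)G(p)$, so symmetry of $\mathcal L$ makes $G$ constant. ∎

### D. Proof of Theorem 4.5

Condition (4) says that $F_j'\le0$. In either form of the theorem, therefore, $F_j(p)\ge F_j(1)$ for all $p\in[0,1]$.

Subtracting $\xi$ from $l$ and $\ell$ only shifts $\mathcal L$, $\Phi$ and $F_j$ by constants, so we may assume $\xi=0$. With $M=l(0,1)$, we then have
$$
\ell\ge0,\qquad \ell(x,0)=0\ \text{ for }x\ge0,\qquad \ell(0,y)=M\ \text{ for }y>0.
$$
In particular, $\mathcal L(\mathbf u,t)\ge0=\mathcal L(\mathbf e_t,t)$. By the definition of $\Phi$,
$$
(K-1)\,\Phi(\mathbf u)=\sum_{j\ne t}T_j(\mathbf u),\qquad
T_j(\mathbf u)=w_t\,\ell(u_t,u_j)+w_j\sum_{i\ne j}\ell(u_j,u_i).
$$
Since $T_j(\mathbf e_t)=w_jM$, it suffices to show that $T_j(\mathbf u)\ge w_jM$.

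- If $u_j=0$, choose $i$ with $u_i>0$. Then $T_j(\mathbf u)\ge w_j\,\ell(0,u_i)=w_jM$.
- If $u_j>0$, keep only $i=t$ in the inner sum. Then $T_j(\mathbf u)\ge F_j\big(\frac{u_t}{u_t+u_j}\big)\ge F_j(1)=w_jM$. ∎

### E. Proof of Proposition 4.1

Either condition includes (4). Applying (4) at $p$ and then at $1-p$ gives, for any $j\ne t$,
$$
w_t^2\,g'(p)\le w_tw_j\,g'(1-p)\le w_j^2\,g'(p). \tag{6}
$$
Since $w_t>w_j\ge0$, it follows that $g'\le0$. We may thus assume requirement 1 in both directions.

Now consider a single inequality $w_ig'(p)\le w_jg'(1-p)$. It holds automatically if $w_j=0$. If $w_j>0$ and $g'(p)=0$, it is equivalent to $g'(1-p)=0$. If $w_j>0$ and $g'(p)<0$, it is equivalent to $g'(1-p)/g'(p)\le w_i/w_j$. Both (3) and (4) include a pair with $w_j>0$, so taking all of their pairs gives requirements 2 and 3 with the stated values of $\rho$. ∎

### F. Proof of Corollary 4.1

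Let $\mathbf u\ne\mathbf e_t$, and choose $j\ne t$ with $u_j>0$.

For Target Separation, the $j$th term of (5) is positive, so $\Phi(\mathbf u)>\Phi(\mathbf e_t)$. Taking $x=y$ in the strict form of (2) gives $(1+a)(w_t-w_j)h'(x)<0$. Hence $h(u_t)>h(1)$, and so $\mathcal L(\mathbf u,t)>\mathcal L(\mathbf e_t,t)$.

For Binary Reduction, $F_j$ is strictly decreasing and $u_t/(u_t+u_j)<1$. The second estimate in Appendix D is therefore strict, so $\Phi(\mathbf u)>\Phi(\mathbf e_t)$. The first inequality in (6) is also strict, which gives $g'<0$. Hence $\ell(u_t,u_j)>l(1,0)=\inf\ell$, and so $\mathcal L(\mathbf u,t)>\mathcal L(\mathbf e_t,t)$. ∎
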